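# The maximal number of learnable functions of structured data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's theorem gives both the typical and the largest number of linearly realizable dichotomies of $p$ points in $n$ dimensions. If each point is replaced by a multiplet of unit vectors with prescribed overlaps, all of which must receive the same label, the number of dichotomies depends on how the multiplets are placed. Its average has been studied in detail. Here we determine the order of its maximum. Fix $n$ and an overlap matrix of rank $r$ whose multiplet lies in an open half-space. Then the maximum is of exact order $p^{n-r}$ as $p\to\infty$, like Cover's count in $n-r+1$ dimensions. For $p\ge n\ge2$ doublets of angle $0<\theta<\pi$, we also show that Cover's count in $n$ dimensions is attained if and only if $p\theta<(n-1)\pi$. Structure can therefore lower the exponent of the growth function without changing the Vapnik–Chervonenkis dimension.

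## I. Introduction

Any $p$ points in general position in $\mathbb R^n$ have the same number of linearly realizable dichotomies [1]. One formula thus gives both the typical case, which determines the capacity, and the worst case, or growth function, which enters distribution-free learning theory.

The two cases separate when the data are structured. Motivated by invariant recognition and perceptual manifolds [2], Rotondo, Cosentino Lagomarsino and Gherardi [3] replaced points by multiplets with fixed overlaps. They counted only the *admissible* dichotomies, those that are constant on each multiplet, and averaged over the positions and orientations of the multiplets. We ask how large the count can be when the positions and orientations are chosen freely.

Three lines of work bear on this question.

(a) The mean-field theory of Ref. [3] predicts that the average count eventually decreases with $p$ [4,5]. The worst-case bounds with which it is compared there are those for unstructured points.

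(b) When all the objects are orbits of one group representation, Farrell *et al.* [6] showed that the count reduces to Cover's problem in the fixed subspace. Such objects are aligned with one another, and their argument uses this alignment.

(c) The weight vectors that cut a doublet form a double wedge, and admissible dichotomies are the holes in a union of such wedges. For wedges with angles bounded below, the union has linear complexity in the plane [7,8] and complexity $O(p^{2+\epsilon})$ in three-dimensional space [9]. These cases correspond to doublets with $n=3$ and $n=4$. Without a bound on the angles, the number of holes in the plane can be quadratic [10]. We know of no published bound that improves on Cover's exponent for doublets with $n\ge5$.

Here we prove two results. (i) For fixed dimension and fixed overlaps, multiplets that span $r$ dimensions and lie in an open half-space have a maximal count of exact order $p^{n-r}$. No placement beats the aligned one by more than a constant factor. (ii) For nondegenerate doublets, we find at every $n\ge2$ the exact sample size at which the maximum first falls below Cover's count. The idea behind (i) is that a multiplet of rank $r$ behaves as a single point in $n-r+1$ dimensions over a field of rational functions.

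## II. Maximal number of admissible dichotomies

A data set consists of $p$ multiplets $\{\xi_j^1,\dots,\xi_j^k\}\subset S^{n-1}$ with common overlaps

$$\xi_j^\mu\cdot\xi_j^\nu=\rho_{\mu\nu},\qquad j=1,\dots,p.$$

The rank $r$ of the matrix $\rho$ is the dimension spanned by one multiplet. An admissible dichotomy is a vector $\sigma\in\{\pm1\}^p$. It is realized by $w\in\mathbb R^n$ if

$$\sigma_j\,w\cdot\xi_j^\mu>0\qquad\text{for all }j,\mu. \tag{1}$$

We assume that the multiplet lies in an open half-space through the origin, since otherwise (1) has no solution. This is automatic when $r=k$.

Let $G_{n,p}(\rho)$ be the largest number of realizable admissible dichotomies, over all data sets with overlaps $\rho$. The inequalities (1) are strict, so the maximum persists under small rotations of the multiplets. It is therefore attained with positive probability in the ensemble of Ref. [3].

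## III. Single points ($k=1$)

We write

$$C_{n,p}=2\sum_{i=0}^{n-1}\binom{p-1}{i}$$

for Cover's count. It satisfies $C_{n,p+1}=C_{n,p}+C_{n-1,p}$, and it is of order $p^{n-1}$ at fixed $n$. We need two consequences of Cover's argument.

First, consider nonzero points that need not be in general position. A dichotomy of $p$ points extends in both ways to a new point only if it is realized by a vector orthogonal to that point. By induction, the count increases by at most $C_{n-1,p}$ at this step, and $p$ points have at most $C_{n,p}$ dichotomies. If $n$ of the points are linearly dependent, list them first. They have fewer than $2^n=C_{n,n}$ dichotomies, and the deficit is never recovered. Thus *a set containing $n$ dependent points has fewer than $C_{n,p}$ dichotomies.*

Second, single points give a lower bound for multiplets, by the alignment mechanism of Ref. [6]. Represent the multiplet in $\mathbb R\times\mathbb R^{r-1}$ as $(h_\mu,\zeta^\mu)$, with all $h_\mu>0$. Take unit vectors $x_1,\dots,x_p$ in general position in $\mathbb R^{n-r+1}$, and set $\xi_j^\mu=(h_\mu x_j,\zeta^\mu)$. These multiplets have overlaps $\rho$. A vector $(w',0)$ labels them as $w'$ labels the $x_j$, so

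$$G_{n,p}(\rho)\ge C_{n-r+1,p}. \tag{2}$$

## IV. Segments (doublets, $k=2$)

A doublet has a single overlap $\rho=\cos\theta$. The fraction of hyperplanes that do not cut it is the function $\Psi_2(\rho)=1-\theta/\pi$ of Ref. [3]. The same function decides when doublets can do as well as single points.

**Theorem 1.** *Let $p\ge n\ge2$ and $-1<\rho<1$. Then $G_{n,p}(\rho)\le C_{n,p}$, with equality if and only if*

$$p\,[1-\Psi_2(\rho)]<n-1. \tag{3}$$

*Proof.* Choose one point in each closed segment $[\xi_j^1,\xi_j^2]$. These points are nonzero, and every realizable admissible dichotomy is a realizable dichotomy of them. This gives the inequality.

Suppose that a data set attains equality. Let $M(w)$ be the number of segments met by the hyperplane $w^\perp$. If $M(w)\ge n$, we could choose $n$ of the points in $w^\perp$, contrary to Sec. III. Hence $M\le n-1$, and averaging over the sphere gives $p(1-\Psi_2)\le n-1$.

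If this is an equality, then $M=n-1$ almost everywhere. Since $M$ is a sum of indicators of closed sets, it is upper semicontinuous, so $M=n-1$ everywhere. Each indicator equals $n-1$ minus the others, so it is also lower semicontinuous. It is then constant on the connected sphere, which contradicts $0<\theta<\pi$. This proves (3).

Conversely, assume (3). We use a flattened trigonometric moment curve $\Gamma_\epsilon(t)\in\mathbb R^n$. Its first two coordinates are $\cos(n-1)t$ and $\sin(n-1)t$. The others are $\epsilon\cos lt$ and $\epsilon\sin lt$ for $l=n-3,n-5,\dots\ge0$, with the sine omitted when $l=0$.

By (3), there are $p$ disjoint intervals $[t_j,t_j']\subset(0,\pi)$ of length $\theta/(n-1)$, which we number from left to right. The angle between $\Gamma_0(t_j)$ and $\Gamma_0(t)$ increases strictly through $\theta$ at $t=t_j'$. For small $\epsilon>0$ we can therefore move each $t_j'$ slightly, keeping the intervals disjoint, so that $\Gamma_\epsilon(t_j)$ and $\Gamma_\epsilon(t_j')$ form the angle $\theta$. Normalize these vectors and take them as the $j$th doublet.

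For $\epsilon>0$, each function $\pm\prod_{l=1}^{n-1}\sin(t-s_l)$ has the form $w\cdot\Gamma_\epsilon(t)$. Given a label sequence with at most $n-1$ sign changes, put one $s_l$ in each gap where the label changes, and put the remaining ones at $0$. This realizes the sequence. There are exactly $C_{n,p}$ such sequences. ∎

Taking $p=n$ shows that $n$ doublets can be shattered, that is, labeled in all $2^n$ ways, precisely when $\rho>-\cos(\pi/n)$. In the remaining range the maximum is known exactly for every $p$:

$$G_{n,p}(\rho)=C_{n-1,p}\qquad\text{if }-1<\rho\le-\cos(\pi/n). \tag{4}$$

To see this, consider the realizable dichotomies with $\sigma_p=1$. They shatter no $n-1$ of the other doublets, because the symmetry $\sigma\mapsto-\sigma$ would then shatter $n$ doublets. By the Sauer–Shelah lemma [11], there are at most $\sum_{i\le n-2}\binom{p-1}{i}$ of them. Doubling and using (2) gives (4).

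For $\rho>-\cos(\pi/n)$ the Vapnik–Chervonenkis (VC) dimension is $n$, and this argument gives only the order $p^{n-1}$. The next section shows that the true order is still $p^{n-2}$.

## V. Polytopes (multiplets, generic $k$)

**Theorem 2.** *Let $\rho$ be the overlap matrix, of rank $r\le n$, of a multiplet lying in an open half-space. Let $\Delta>0$ be its largest principal $r\times r$ minor. There is a constant $A=A(n,\Delta)$ such that, for all $p\ge1$,*

$$C_{n-r+1,p}\le G_{n,p}(\rho)\le A\,p^{\,n-r}. \tag{5}$$

The lower bound is (2). For the upper bound, keep in each multiplet only $r$ points with Gram determinant $\Delta$. This can only increase the count. Put

$$m=n-r+1.$$

We replace each multiplet by one linear form in $m$ variables, and attach to each dichotomy a coordinate system adapted to these forms. We then count the coordinate systems by a recursion in the dimension, and show that each accounts for boundedly many dichotomies.

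The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors. Unless stated otherwise, the constants depend only on $n$ and $\Delta$.

### Multiplets as points over a function field

Let $Z_1,\dots,Z_{r-1}$ be vectors of $n$ indeterminates each, and let $K$ be the field of real rational functions in these indeterminates. For $r=1$ this is $\mathbb R$.

For a polynomial $f$, let $\|f\|$ be the Euclidean norm of its coefficients. Let $|f|$ be its Mahler measure, the geometric mean of its modulus on the unit torus. The Mahler measure is multiplicative, so it extends to $K$, and on $\mathbb R$ it is the usual absolute value. For polynomials of bounded degree in a bounded number of variables, $|f|\asymp\|f\|$ [12].

An element of $K$ has *bounded degree* if it is a quotient of polynomials of bounded degree. Every scalar below is obtained from real numbers and the indeterminates by a number of arithmetic operations bounded in terms of $n$. It therefore has bounded degree. Such scalars have two properties.

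* **(F1)** $|a+b|\lesssim|a|+|b|$.
* **(F2)** Given $R,\epsilon>0$, the scalars with $|a|\le R$ can be divided into finitely many parts, within each of which $|a-b|\le\epsilon$.

For (F1), use a common denominator and the triangle inequality for $\|\cdot\|$. For (F2), write $a=f/g$ with $\|g\|=1$ and $\|f\|\lesssim R$. The pairs $(f,g)$ form a bounded finite-dimensional set, and $|f/g-f'/g'|\lesssim\|fg'-f'g\|$.

To the $j$th multiplet we associate the $K$-linear form

$$\ell_j(x)=\det\big(\xi_j^\mu\cdot x,\ \xi_j^\mu\cdot Z_1,\ \dots,\ \xi_j^\mu\cdot Z_{r-1}\big)_{\mu=1,\dots,r}.$$

It vanishes on $Z_1,\dots,Z_{r-1}$, so it is a form on

$$V=K^n/\operatorname{span}(Z_1,\dots,Z_{r-1})\cong K^m.$$

Turning subspaces into points by a generic section is a standard device in matroid theory [13]. Here it also retains metric information. For real $w$, the coefficients of $\ell_j(w)$ are the entries of the tensor obtained by contracting $\xi_j^1\wedge\dots\wedge\xi_j^r$ with $w$. Hence

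$$\|\ell_j(w)\|=\sqrt{(r-1)!\,\Delta}\;\|P_jw\|,$$

where $P_j$ is the orthogonal projection onto the span of the multiplet. It follows that

$$|\ell_j(w)|\asymp\max_\mu|\xi_j^\mu\cdot w|. \tag{6}$$

Choose one vector $w$ for each realizable admissible dichotomy, and call the resulting set $W$. By (6), no $\ell_j$ vanishes at a point of $W$. Distinct $w,w'\in W$ give opposite labels to some multiplet $j$. For that $j$, we have $|\xi_j^\mu\cdot(w-\tau w')|\ge|\xi_j^\mu\cdot w|$ whenever $\tau>0$. So (6) gives a constant $\gamma>0$ with

$$\left|1-\tau\,\frac{\ell_j(w')}{\ell_j(w)}\right|\ge\gamma\qquad\text{for all real }\tau>0. \tag{7}$$

We will deduce from (7) that $\#W\lesssim p^{m-1}$. Append to the $\ell_j$ another $m+1$ generic real forms on $K^m$, so that any $m$ of them are independent and none vanishes at a point of $W$. We continue to write $p$ for the total number of forms, which affects only the constant.

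### From dichotomies to rigid frames

A *frame* is a basis $e_1,\dots,e_m$, of bounded degree, of the space of forms. It assigns to each form a size, and to each $m$-tuple of nonzero forms a normalized volume:

$$N\Big(\sum_s c_se_s\Big)=\max_s|c_s|,\qquad [v_1,\dots,v_m]=\frac{|\det_e(v_1,\dots,v_m)|}{N(v_1)\cdots N(v_m)}.$$

By (F1), $N(v+v')\lesssim N(v)+N(v')$, and all brackets are $\lesssim1$.

For a list $T$ of at least two nonzero forms, with repetitions allowed, put

$$\kappa(T)=\min_{\emptyset\ne S\subsetneq T}\ \ \max_{\#(I\cap S)\ne\#(I'\cap S)}\ [I]\,[I']. \tag{8}$$

Here $I,I'$ run over the $m$-element sublists of $T$, and an empty maximum is zero. Thus $\kappa(T)>0$ exactly when $T$ spans and its matroid is connected, meaning that $T$ cannot be split into two nonempty parts with independent spans.

A frame is *$\delta$-rigid* for a family of forms if some list of at most $2n$ of them has $\kappa\ge\delta$. When $m=1$, every frame counts as rigid.

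**Lemma 1.** *Let $\eta>0$ be sufficiently small. For each $w\in W$ there are a point $x\in V$ of bounded degree, positive reals $\tau_1,\dots,\tau_p$, and a set $B$ of $m$ indices with the following properties. The forms $e_s=\ell_s/\ell_s(x)$, $s\in B$, are an $\eta$-rigid frame for the $\ell_j$, and for all $j$,*

$$\left|\frac{\ell_j(x)}{\tau_j\ell_j(w)}-1\right|\lesssim\eta,\qquad N(\ell_j)\asymp|\ell_j(x)|. \tag{9}$$

*The constants do not depend on $\eta$.*

*Proof.* Choose $B$ to maximize $|\det(\ell_s)_{s\in B}|\big/\prod_{s\in B}|\ell_s(w)|$, and expand

$$\frac{\ell_j}{\ell_j(w)}=\sum_{s\in B}a_{js}\frac{\ell_s}{\ell_s(w)}.$$

Cramer's rule gives $|a_{js}|\le1$, and evaluation at $w$ gives $\sum_sa_{js}=1$. By (F1), there is an index $s(j)$ with $|a_{j\,s(j)}|\ge c_0$, for a constant $c_0>0$. Take $\eta<c_0$.

For positive reals $(t_s)_{s\in B}$, write $\tau_j=t_{s(j)}$, and impose the constraints

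$$t_s=\tau_j\quad\text{if }|a_{js}|\ge\eta,\qquad\qquad |a_{js}|\,t_s\le\eta\,\tau_j\quad\text{if }0<|a_{js}|<\eta. \tag{10}$$

In the variables $\log t_s$ they define a polyhedron containing the origin. Each nontrivial constraint involves the difference of two variables, and we regard it as an edge $\{s,s(j)\}$ on the vertex set $B$.

These edges connect $B$. Otherwise every form would lie in one of two complementary proper subspaces, which is impossible for the $m+1$ appended forms. So the section $\sum_s\log t_s=0$ of the polyhedron contains no line, and it has a vertex. Let $t$ be such a vertex. The constraints that hold with equality at $t$ again connect $B$.

Define $x$ by $\ell_s(x)=t_s\ell_s(w)$ for $s\in B$. Then

$$\ell_j=\ell_j(w)\sum_sa_{js}t_s\,e_s,\qquad \frac{\ell_j(x)}{\tau_j\ell_j(w)}-1=\sum_sa_{js}\Big(\frac{t_s}{\tau_j}-1\Big).$$

By (10), every term of the last sum has measure at most $\eta$. This proves the first part of (9), and for small $\eta$ it gives $|\ell_j(x)|\asymp\tau_j|\ell_j(w)|$. Also $c_0\tau_j\le\max_s|a_{js}|t_s\le\tau_j$, which proves the second part.

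It remains to check rigidity when $m\ge2$. Choose a spanning tree of $B$ among the constraints that hold with equality. Its edges come from a set $J$ of at most $m-1$ indices, all outside $B$. Join $j\in J$ to $s\in B$ whenever $|a_{js}|t_s\ge\eta\tau_j$. This makes $T=B\cup J$ a connected graph.

For any nonempty proper $S\subset T$, some edge $js$ has exactly one end in $S$. The sets $B$ and $B-s+j$ then meet $S$ in different numbers of elements. Their brackets satisfy $[B]=1$ and $[B-s+j]\ge\eta$. Hence $\kappa(T)\ge\eta$. ∎

### Counting rigid frames

The next lemma is a coarse analogue of Speyer's bound on the number of vertices of a tropical linear space [14]. For $m=2$ it expresses the familiar fact that $p$ points have only $O(p)$ essentially different clusters [15].

**Lemma 2.** *Let $1\le m\le n$, and let $v_1,\dots,v_p\in K^m$ be nonzero forms of bounded degree. Their $\delta$-rigid frames can be divided into $O(p^{m-1})$ classes with the following property. For two frames in one class, with sizes $N$ and $\tilde N$, there is a real $\lambda>0$ such that*

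$$\tilde N(v_j)\asymp\lambda N(v_j)\qquad\text{for all }j.$$

*In this lemma and its proof, constants depend only on $n$, $\delta$ and the degree bound.*

*Proof.* We use induction on $m$. For $m=1$ one class suffices.

Let $m\ge2$. Choose a linear functional $\varphi$ with real coefficients that vanishes on no $v_j$, and divide each $v_j$ by $\varphi(v_j)$. Neither the hypothesis nor the conclusion changes. After discarding repetitions, the $v_j$ are distinct and $\varphi(v_j)=1$. Multiply each frame by a positive real so that $\max_s|\varphi(e_s)|=1$. Then $N(v_j)\gtrsim1$ for all $j$.

Fix a rigid frame. We will assign to it a set of weighted tags, any one of which determines all the sizes $N(v_j)$ up to constant factors.

*Two anchors.* For an entry $v$ of a list $T'$, define $\kappa(T'/v)$ by applying (8) to $T'\setminus v$, with $(m-1)$-element sublists $I$ and brackets $[v,I]$. Lemma 3 in the Appendix provides a list $T'$ of between $3$ and $2n$ of the forms, with two entries $v_i,v_{i'}$ such that

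$$N(v_i)\asymp N(v_{i'})\asymp1,\qquad \kappa(T'/v_i)\gtrsim1,\qquad\kappa(T'/v_{i'})\gtrsim1. \tag{11}$$

Taking $S$ to be a singleton shows that every entry of $T'\setminus v_i$ belongs to some $I$ with $[v_i,I]\gtrsim1$. Apply this to $v_{i'}$, and subtract $v_i$ from it in the determinant. The result is $N(v_{i'}-v_i)\gtrsim1$.

For a small constant $\epsilon>0$, the sets

$$U=\{q:N(v_q-v_i)<\epsilon\},\qquad U'=\{q:N(v_q-v_{i'})<\epsilon\}$$

are therefore disjoint. By symmetry, assume $\min U'<\min U$. For $q\in U$, put

$$d_q=\min_{j<q}N(v_j-v_q).$$

The choice $j=\min U'$ shows that $0<d_q\lesssim1$. Since $N(v_q)\asymp1$ and $N(v_j)\gtrsim1$, we also have

$$N(v_j)\asymp1+N(v_j-v_q)\qquad\text{for all }j. \tag{12}$$

*Reducing the dimension.* Number the frame so that $|\varphi(e_m)|=1$. The forms

$$e_s'=e_s-\frac{\varphi(e_s)}{\varphi(e_m)}\,e_m,\qquad s<m,$$

are a frame of $\ker\varphi\cong K^{m-1}$, and its size function is $\asymp N$ there. We claim that for each $q\in U$ this frame is $\delta'$-rigid for the forms $v_j-v_q$, $j\ne q$, with a constant $\delta'>0$.

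For an $(m-1)$-element sublist $I$ of $T'\setminus v_i$, we have

$$\big|\det\nolimits_{e'}(v-v_q)_{v\in I}\big|=\big|\det\nolimits_e(v_q,I)\big|,\qquad [v_i,I]\lesssim\frac{|\det_e(v_q,I)|}{\prod_{v\in I}N(v)}+\epsilon.$$

The identity holds because $v_q$ has last coordinate $1/\varphi(e_m)$ in the basis $(e',e_m)$. The inequality follows by writing $v_i=v_q+(v_i-v_q)$.

Take $\epsilon$ small compared with the constants in (11). Whenever $[v_i,I]\gtrsim1$, the differences $(v-v_q)_{v\in I}$ are then independent, and by (12) their bracket in the frame $e'$ is $\gtrsim1$. So the list $(v-v_q)_{v\in T'\setminus v_i}$ consists of nonzero forms and has $\kappa\gtrsim1$. This proves the claim.

*Tags.* For each $q\ge2$, apply the induction hypothesis to the forms $v_j-v_q$, $j\ne q$. This gives $O(p^{m-2})$ classes, which do not depend on the frame we fixed. For each class, let $(u_j)$ be the sizes given by one of its frames, rescaled so that $\min_{j<q}u_j=1$. Put $u_q=0$.

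If $q\in U$ and $e'$ belongs to the class with sizes $u$, then $N(v_j-v_q)\asymp d_qu_j$. Choose an integer $h\ge0$ with $2^{-h}\asymp d_q$. By (12),

$$N(v_j)\asymp1+2^{-h}u_j\qquad\text{for all }j. \tag{13}$$

For every $q\in U$ we give our frame the tag $(q,u,h)$. By (13), frames that share a tag have comparable sizes on all the $v_j$.

*Weights.* By (F1), there is a constant $\beta>0$ such that $D(j,l)=N(v_j-v_l)^\beta$ satisfies

$$D(j,l)\le2\max\{D(j,q),D(q,l)\}\qquad\text{for all }j,q,l.$$

Frink's lemma [16] states that a symmetric nonnegative function with this property obeys $D(j_0,j_L)\le4\sum_{t=1}^{L}D(j_{t-1},j_t)$ along every chain.

Start at $i$, and repeatedly move to an earlier index attaining the minimum in $d_q$. The indices decrease, so the chain eventually leaves $U$, and we stop it there. Frink's lemma gives

$$\epsilon^\beta\le4\sum_{q\in U}d_q^{\,\beta}. \tag{14}$$

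Give the tag $(q,u,h)$ the weight $2^{-\beta h}$. By (14), the tags of any one rigid frame have total weight $\gtrsim1$. All possible tags together have weight at most

$$p\cdot O(p^{m-2})\cdot\sum_{h\ge0}2^{-\beta h}=O(p^{m-1}).$$

A maximal family of rigid frames with pairwise disjoint sets of tags therefore has $O(p^{m-1})$ members. Every rigid frame shares a tag with one of these members, and we assign it to the class of that member. ∎

### The upper bound

Fix a small $\eta$, to be specified below. Apply Lemma 1 to each $w\in W$, and Lemma 2, with $\delta=\eta$, to the resulting frames. This divides $W$ into $O(p^{m-1})$ classes. It suffices to bound the number of members in one class.

Let $e^0$ and $N^0$ be the frame and size function of one member. Multiplying a point $x$ by a positive real only rescales its $\tau_j$ in the first part of (9). We may therefore assume that all points $x$ of the class satisfy

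$$|\ell_j(x)|\asymp N^0(\ell_j)\qquad\text{for all }j,$$

with constants that may depend on $\eta$. Each $e_s^0$ is a multiple of some $\ell_j$, so $|e_s^0(x)|\asymp1$.

Let $\epsilon>0$. By (F2), if the class has more than a constant number of members, two of them, $w$ and $w'$, have $|e_s^0(x'-x)|\le\epsilon$ for all $s$. Then $|\ell_j(x'-x)|\lesssim\epsilon N^0(\ell_j)$ for all $j$. Choosing $\epsilon$ small in terms of $\eta$, we obtain $|\ell_j(x')/\ell_j(x)-1|\le\eta$. Together with (9) and (F1), this gives

$$\left|\frac{\tau_j'\,\ell_j(w')}{\tau_j\,\ell_j(w)}-1\right|\le c_1\eta\qquad\text{for all }j,$$

where $c_1$ does not depend on $\eta$. For $\eta<\gamma/c_1$ this contradicts (7).

Each class thus has boundedly many members. Hence $\#W\lesssim p^{m-1}=p^{n-r}$, which proves Theorem 2. ∎

## VI. Discussion

At fixed $n$, the growth exponent of the maximal count depends on the overlaps only through their rank. The proof of the upper bound does not require the objects to be congruent or finite. It applies to any $p$ perceptual manifolds, each containing $r$ unit vectors with Gram determinant at least $\Delta$.

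Three special cases help to place the result.

(i) For $r=1$, Eq. (5) recovers Cover's exponent. For $r=n$, it says that the count stays bounded, as it does for classification with a fixed margin. The intermediate ranks give every integer exponent in between.

(ii) Doublets with $-\cos(\pi/n)<\rho<1$ have VC dimension $n$, like single points. They can match Cover's count exactly while $p<(n-1)/(1-\Psi_2)$. Nevertheless, their maximal count is eventually smaller by a factor of order $p$.

(iii) Consider $p$ closed double wedges in $\mathbb R^d$, $d\ge2$, with dihedral angles in $[\theta,\pi-\theta]$ for a fixed $\theta>0$. Shrink the configuration until all the bounding hyperplanes pass close to the origin, and homogenize. The wedges become doublets in $\mathbb R^{d+1}$ with Gram determinants bounded below, and distinct holes give distinct dichotomies. The complement of the union therefore has $O(p^{d-1})$ components. For $d=3$ this removes the factor $p^\epsilon$ from the bound that follows from Ref. [9]. That work also bounds the full boundary complexity of the union, which we do not address.

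Our constant $A$ comes partly from compactness and is not explicit. Theorem 2 therefore gives no useful upper bound when $n$ grows with $p$, whereas Theorem 1 is exact at all sizes. For doublets at fixed $n$, taking $p$ just below the threshold (3) shows that $A$ must grow at least like $1/\theta$ as $\theta\to0$. We do not know whether this rate is sharp, or whether $G_{n,p}(\rho)/p^{n-r}$ always converges.

## Appendix: Existence of two anchors

**Lemma 3.** *Let $2\le m\le n$ and $\delta>0$. Consider a frame, a linear functional $\varphi$ with $\max_s|\varphi(e_s)|=1$, and a list $T$ of at most $2n$ forms with $\kappa(T)\ge\delta$, all of bounded degree. Then there is a sublist $T'$ with at least three entries, two of which satisfy*

$$|\varphi(v)|\ge\delta_1N(v),\qquad\kappa(T'/v)\ge\delta_1.$$

*The constant $\delta_1>0$ depends only on $n$, $\delta$ and the degree bound.*

*Positivity.* We first show that the four quantities can be made positive whenever $\kappa(T)>0$ and $\varphi\ne0$. Let $T'$ be a minimal sublist with $\kappa(T')>0$. For each $v\in T'$, the list $T'\setminus v$ still spans, since otherwise $S=\{v\}$ would give $\kappa(T')=0$. In particular $\#T'\ge m+1\ge3$, and $\varphi$ is nonzero on at least two entries of $T'$.

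By minimality, the matroid of $T'\setminus v$ is disconnected. Tutte's theorem [17] states that for each element of a connected matroid, either its deletion or its contraction is connected. So the contraction by $v$ is connected, which means that $\kappa(T'/v)>0$. This holds for every $v\in T'$.

*Uniformity.* Write the forms and $\varphi$ in the coordinates of the frame. The brackets and the ratios

$$\frac{|\varphi(v)|}{N(v)\max_s|\varphi(e_s)|}$$

do not change when a form, or $\varphi$, is multiplied by a nonzero element of $K$. After clearing denominators and rescaling, we may assume that each form, and $\varphi$, is an $m$-tuple of polynomials of bounded degree with coefficient norm $1$. For each length of $T$, such data form a compact set.

On this set $[I]\asymp\|\det I\|$, and the ratio above is $\asymp\|\varphi(v)\|$. We may use these continuous expressions in place of the original ones, at the cost of constant factors. The hypothesis then confines the data to a compact subset on which $\kappa(T)>0$.

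Take the minimum of the four quantities in the conclusion, and maximize it over the finitely many choices of $T'$ and its two entries. The result is a continuous function on that compact subset, and we have just shown that it is positive. It is therefore bounded below by a positive constant. ∎
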